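\documentclass{article}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rH}{\mathsf{H}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Xs}{X_{\mathrm{s}}}
\newcommand{\Xc}{X_{\mathrm{c}}}
\newcommand{\Ur}{U_{\mathrm{r}}}
\newcommand{\Vc}{V_{\mathrm{cSVD}}}
\newcommand{\Vr}{V_{\mathrm{rcSVD}}}
\newcommand{\ep}{e_{\mathrm{proj}}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
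\renewcommand{\Im}{\operatorname{Im}}

\title{An Elementary Proof of Quasi-Optimality for the\\
Randomized Complex SVD with Fourier Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model order reduction of Hamiltonian systems calls for symplectic bases, which
can be computed from snapshots by the complex SVD (cSVD) or by its randomized
variant (rcSVD). Herkert, Buchfink, Haasdonk, Rettberg and Fehr proved that the
rcSVD with a sufficiently large subsampled randomized Fourier sketch is
quasi-optimal with high probability. We give a short, self-contained proof of
their theorem with smaller constants. For $n$ snapshots, basis size $2k\geq4$,
sketch size $l$ with $4(\sqrt{k}+\sqrt{\log(kn)})^2\log k\leq l\leq n$, and any
number of power iterations, the squared projection error is at most $1+6n/l$
times that of the cSVD with probability at least $1-2/k$. The proof quotes no
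concentration theorem and uses neither the Golden--Thompson inequality nor
Lieb's theorem. Its key step bounds the mean of a product of independent
positive semidefinite contractions, repetitions allowed, by looking only at the
first and last occurrence of each factor.
\end{abstract}

\section{Introduction}

Many conservative physical processes are modelled by Hamiltonian systems. After
spatial discretization these systems are often too large to be solved
repeatedly, and model order reduction (MOR) is used to obtain a small surrogate.
The surrogate is again Hamiltonian if one projects symplectically onto a
symplectic basis. The complex SVD (cSVD) \cite{Peng} computes such a basis from
snapshots, and it minimizes their projection error among all symplectic bases
with orthonormal columns \cite{Buchfink}. The randomized complex SVD (rcSVD)
\cite{Herkert23,Herkert24} saves work by first compressing the snapshots with a
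subsampled randomized Fourier transform (SRFT).

The main theorem of Herkert et al.\ \cite[Theorem~1]{Herkert24} limits the
resulting loss of accuracy. For $n$ snapshots, basis size $2k$ and a sketch size
$l$ with
\begin{equation}\label{eq:oldsize}
4\bigl(\sqrt{k}+\sqrt{8\log(kn)}\bigr)^2\log k\leq l\leq n,
\end{equation}
it states that the squared Frobenius projection errors satisfy
\begin{equation}\label{eq:oldbound}
\ep(\Vr)\leq\bigl(\sqrt{1+6n/l}+1\bigr)^2\,\ep(\Vc)
\end{equation}
with probability at least $1-2/k$.

The proof has a deterministic and a probabilistic part. The deterministic part
is based on \cite{Halko}, and it can already be shortened with the structural
bounds of \cite{BDM,Gu,Saibaba}. The real difficulty is the probabilistic part,
a lower bound for the SRFT on a fixed subspace. This bound is taken from Tropp
\cite{Tropp11}, who derives it from Ledoux's concentration inequality for convex
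functions \cite{Ledoux} and from the matrix Chernoff inequality. The latter in
turn rests on the Golden--Thompson inequality \cite{AW} or on Lieb's concavity
theorem \cite{Tropp12}. A structural bound followed by Tropp's theorem, as in
\cite{BG} for the Hadamard transform, is the simplest earlier route to
\eqref{eq:oldbound} that we know. The recent framework of \cite{Camano} isolates
a subspace lower bound as the essential hypothesis, which then has to be
verified for each sketch.

We replace the matrix Chernoff machinery by a term-by-term comparison with
scalar Bernoulli variables. The closest earlier result is due to Boedihardjo
\cite{Boedihardjo}, who obtains such a comparison for the trace moments of a sum
from H\"older's inequality for Schatten norms and the Araki--Lieb--Thirring
inequality. Kumar and Meka \cite{KM} recently proved a binomial trace inequality
that also controls these moments. Our comparison holds for each product
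separately and in the operator norm, and it needs only that averaging over one
variable commutes with multiplying by another. It is related in spirit to
Buchholz's Cauchy--Schwarz estimate for pairings \cite{Buchholz}, but we have
not found it in the literature. The other steps are known techniques and are
credited where they occur. The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem~1]{Herkert24} from first principles. Apart from
basic linear algebra and integration, we use only the Eckart--Young theorem and
the inequalities of Jensen and Markov.
\item The same proof replaces the $8$ in \eqref{eq:oldsize} by $1$ and the
factor in \eqref{eq:oldbound} by $1+6n/l$, for any number of power iterations.
\item As a supplement, we treat the second bound \cite[Theorem~2]{Herkert24}.
We prove its deterministic inequality in a few lines. Its probabilistic
inequalities are false as stated in the May 2024 version. We give a
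counterexample and prove them with the singular value $\sigma_{k+1}$ in place of
$\sigma_{l+1}$.
\end{enumerate}
Section~\ref{sec:mor} fixes the notation and the algorithm.
Section~\ref{sec:quasi} contains the proof of quasi-optimality.
Section~\ref{sec:power} deals with the second bound, and
Section~\ref{sec:conc} concludes.

\section{Structure-Preserving Basis Generation}\label{sec:mor}

We describe the two methods only as far as the analysis requires. See
\cite{Peng,Herkert24} for the reduced Hamiltonian models built from them.

\subsection{Symplectic bases from the cSVD}

Let $\mathbb{J}_{2N}:=[0,I_N;-I_N,0]$. A matrix $V\in\R^{2N\times2k}$ is
\emph{ortho-symplectic} if $V^\rT V=I_{2k}$ and
$V^\rT\mathbb{J}_{2N}V=\mathbb{J}_{2k}$. Given snapshots
$\Xs=[Q;P]\in\R^{2N\times n}$ and $k\leq\min(N,n)$, we write
\[
\ep(V):=\|\Xs-VV^\rT\Xs\|_F^2,\qquad \Xc:=Q+\im P\in\Cn^{N\times n}.
\]
Under the isometry $[x;y]\mapsto x+\im y$, a complex matrix $U$ corresponds to
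\[
\mathcal{A}(U):=\begin{pmatrix}\Re U&-\Im U\\ \Im U&\Re U\end{pmatrix},
\]
its adjoint $U^\rH$ to $\mathcal{A}(U)^\rT$, and $-\im I_N$ to
$\mathbb{J}_{2N}$. Hence, if $U\in\Cn^{N\times k}$ has orthonormal columns, then
$\mathcal{A}(U)$ is ortho-symplectic and, as observed in \cite{Herkert24},
\begin{equation}\label{eq:complex}
\ep(\mathcal{A}(U))=\|\Xc-UU^\rH\Xc\|_F^2 .
\end{equation}
Fix an SVD $\Xc=\sum_j\sigma_ju_jv_j^\rH$ with $\sigma_1\geq\sigma_2\geq\cdots$.
Here $v_1,\dots,v_n$ is an orthonormal basis of $\Cn^n$, and $\sigma_j=0$ for
$j>\operatorname{rank}\Xc$. The cSVD basis is
$\Vc:=\mathcal{A}([u_1,\dots,u_k])$. By \eqref{eq:complex},
\[
\ep(\Vc)=\sum_{j>k}\sigma_j^2=:\tau^2 .
\]

\subsection{Symplectic bases from the rcSVD}

\begin{definition}
An SRFT is a random matrix $\Omega=\sqrt{n/l}\,DFR\in\Cn^{n\times l}$. The
matrix $D$ is diagonal with independent entries uniform on the unit circle, and
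$F$ is the unitary discrete Fourier transform. The columns of $R$ are the unit
vectors $e_j$, $j\in T$, where $T$ is a uniformly random $l$-element subset of
$\{1,\dots,n\}$, independent of $D$.
\end{definition}

Since $DFR$ has orthonormal columns, $\|\Omega\|_2^2=n/l$.

\begin{algo}[rcSVD \cite{Herkert24}]\label{alg}
The inputs are $\Xs$, $k$, a sketch size $k\leq l\leq n$ and a number $q\geq0$
of power iterations.
\begin{enumerate}
\item Draw an SRFT $\Omega$ and form $Y=\Xc(\Xc^\rH\Xc)^q\,\Omega$.
\item Let $U_Y$ be the left factor of a thin SVD of $Y$, and put
$B=U_Y^\rH\Xc$.
\item Let $U_B$ consist of $k$ leading left singular vectors of $B$, and put
$\Ur=U_YU_B$.
\item Return $\Vr=\mathcal{A}(\Ur)$.
\end{enumerate}
\end{algo}

\section{Quasi-Optimality of the rcSVD among Ortho-Symplectic Bases}
\label{sec:quasi}

As in \cite{Tropp11}, we show that sampling works for vectors of small norm and
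that the random phases produce such vectors. A deterministic estimate then
yields the theorem. We begin with the lemma that takes the place of the trace
inequalities. The symbol $\preceq$ denotes the semidefinite order.

\begin{lemma}[Products with repeated factors]\label{lem:words}
Let $K_1,\dots,K_l$ be independent random Hermitian $k\times k$ matrices with
$0\preceq K_a\preceq I$ and $\Ex K_a\preceq\rho I$. If the sequence
$a_1,\dots,a_m$ contains exactly $d$ distinct indices, then
\[
\|\Ex[K_{a_1}\cdots K_{a_m}]\|_2\leq\rho^{\,d}.
\]
\end{lemma}

\begin{proof}
Consider the Hilbert space of $\Cn^k$-valued functions $y$ of $(K_1,\dots,K_l)$
with $\|y\|^2:=\Ex\|y\|_2^2<\infty$. Let $E_a$ be the operator that averages
over $K_a$, and let $L_a$ be multiplication by $K_a^{1/2}$. Both are
self-adjoint contractions, and $E_a$ commutes with $E_b$ and $L_b$ for
$b\neq a$. Since $E_ay$ is independent of $K_a$,
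\[
\|L_aE_ay\|^2=\Ex\bigl[(E_ay)^\rH(\Ex K_a)(E_ay)\bigr]\leq\rho\|y\|^2 .
\]
Thus $L_aE_a$ and its adjoint $E_aL_a$ have norm at most $\sqrt\rho$.

On constant vectors, the matrix $\Ex[K_{a_1}\cdots K_{a_m}]$ acts as
\[
(E_1\cdots E_l)\;L_{a_1}L_{a_1}\cdots L_{a_m}L_{a_m}\;(E_1\cdots E_l).
\]
For each index $a$ that occurs, slide the left copy of $E_a$ up to the first
$L_a$ and the right copy up to the last $L_a$. This creates $2d$ disjoint pairs
of the form $E_aL_a$ or $L_aE_a$, and all other factors are contractions.
\end{proof}

For example, $\Ex[K_1K_2K_1]$ becomes
$(E_1L_1)\,L_1\,(E_2L_2)(L_2E_2)\,L_1\,(L_1E_1)$. With this lemma, the sampling
estimate is a scalar Chernoff computation. We pass to sampling without
replacement by Hoeffding's convexity argument \cite{Hoeffding}, which was
applied to matrices in \cite{GN}.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $w_1,\dots,w_n\in\Cn^k$ satisfy $\frac1n\sum_jw_jw_j^\rH=I$ and
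$\|w_j\|_2^2\leq M$ for all $j$. Let $T$ be a uniformly random $l$-element
subset of $\{1,\dots,n\}$ and $S_T:=\sum_{j\in T}w_jw_j^\rH$. Then
\[
\Prob\{\lmin(S_T)\leq l/6\}\leq k\,e^{-l/(2M)} .
\]
\end{lemma}

\begin{proof}
Draw $j_1,\dots,j_l$ independently and uniformly from $\{1,\dots,n\}$ and put
$S:=\sum_aw_{j_a}w_{j_a}^\rH$. Lemma~\ref{lem:words} applies to
$K_a:=I-w_{j_a}w_{j_a}^\rH/M$ with $\rho=1-1/M\in[0,1)$. Its bound $\rho^d$
equals $\Ex[\xi_{a_1}\cdots\xi_{a_m}]$, where the $\xi_a\in\{0,1\}$ are
independent with mean $\rho$. Expanding both exponential series into products
and comparing term by term gives
\[
\bigl\|\Ex\,e^{2\sum_aK_a}\bigr\|_2\leq\Ex\,e^{2\sum_a\xi_a}
=(1-\rho+\rho e^2)^l .
\]
Multiply by $e^{-2l}$. Since $\sum_aK_a=lI-S/M$ and $e^{-2}<1/6$, we get
\begin{equation}\label{eq:mgf}
\Ex\,e^{-2\lmin(S)/M}\leq\tr\Ex\,e^{-2S/M}
\leq k\Bigl(1-\frac{1-e^{-2}}{M}\Bigr)^l\leq k\,e^{-5l/(6M)} .
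\end{equation}

Now choose $T$ uniformly among the $l$-element sets that contain
$j_1,\dots,j_l$. The joint distribution is invariant under permutations of
$\{1,\dots,n\}$. Hence $T$ is uniform, and given $T$, each $j_a$ is uniform on
$T$. It follows that $\Ex[S\mid T]=S_T$. The function
$e^{-2\lmin(S)/M}=\max_{\|x\|_2=1}e^{-2x^\rH Sx/M}$ is convex in $S$, so
Jensen's inequality and \eqref{eq:mgf} give
$\Ex\,e^{-2\lmin(S_T)/M}\leq ke^{-5l/(6M)}$. By Markov's inequality, the
probability in question is at most $e^{l/(3M)}\cdot ke^{-5l/(6M)}=ke^{-l/(2M)}$.
\end{proof}

The norm bound $M$ comes from the standard device of linearizing a square with a
Gaussian integral, as in \cite{HKZ}.

\begin{lemma}[Random phases]\label{lem:norms}
Let $V\in\Cn^{n\times k}$ have orthonormal columns, and let $z\in\Cn^n$ have
independent entries uniform on the unit circle. Then, for $M>k$,
\[
\Prob\{\|V^\rH z\|_2^2>M\}\leq e^{-(\sqrt M-\sqrt k)^2}.
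\]
\end{lemma}

\begin{proof}
For $c\in\Cn$, expanding $e^{cz_i}e^{\overline{cz_i}}$ gives
$\Ex\,e^{2\Re(cz_i)}=\sum_m|c|^{2m}/(m!)^2\leq e^{|c|^2}$. Let $g\in\Cn^k$ be
independent of $z$ with density $\pi^{-k}e^{-\|g\|_2^2}$, so that
$\Ex\,e^{2\Re(g^\rH y)}=e^{\|y\|_2^2}$ for fixed $y$. For $0<t<1$,
\[
\Ex\,e^{t\|V^\rH z\|_2^2}=\Ex\,e^{2\sqrt t\,\Re((Vg)^\rH z)}
\leq\Ex\,e^{t\|Vg\|_2^2}=(1-t)^{-k}\leq e^{kt/(1-t)} .
\]
Apply Markov's inequality with $t=1-\sqrt{k/M}$, for which
$tM-kt/(1-t)=(\sqrt M-\sqrt k)^2$.
\end{proof}

Together, the last two lemmas give the lower bound for the SRFT.

\begin{proposition}[The SRFT on a fixed subspace]\label{prop:srft}
Let $V\in\Cn^{n\times k}$, $k\geq2$, have orthonormal columns, and let
\begin{equation}\label{eq:size}
4\bigl(\sqrt k+\sqrt{\log(kn)}\bigr)^2\log k\leq l\leq n .
\end{equation}
Then an SRFT $\Omega\in\Cn^{n\times l}$ satisfies
$\sigma_k(V^\rH\Omega)^2\geq1/6$ with probability at least $1-2/k$.
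\end{proposition}

\begin{proof}
Put $M:=(\sqrt k+\sqrt{\log(kn)})^2$ and $w_j:=\sqrt n\,V^\rH DFe_j$. Then
$\frac1n\sum_jw_jw_j^\rH=I$ and $(V^\rH\Omega)(V^\rH\Omega)^\rH=S_T/l$. Each
vector $\sqrt n\,DFe_j$ has independent entries uniform on the unit circle. By
Lemma~\ref{lem:norms}, the event $\max_j\|w_j\|_2^2>M$ has probability at most
$n/(kn)=1/k$. For every $D$ outside this event, Lemma~\ref{lem:sampling} bounds
the conditional failure probability by $ke^{-l/(2M)}\leq1/k$.
\end{proof}

For the deterministic part, let $V_1:=[v_1,\dots,v_k]$,
$V_2:=[v_{k+1},\dots,v_n]$, $\Omega_i:=V_i^\rH\Omega$ and
$\Sigma_2:=\diag(\sigma_{k+1},\dots,\sigma_n)$. Put
$\gamma:=\sigma_{k+1}/\sigma_k\leq1$, with $\gamma:=1$ if $\sigma_k=0$. The next
estimate is of a known type \cite{BDM,Gu,Saibaba}. We prove it one singular
vector at a time.

\begin{proposition}[Deterministic estimate]\label{prop:det}
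If $\Omega_1$ has full row rank and pseudo-inverse $\Omega_1^\dagger$, then
\[
\ep(\Vr)\leq\tau^2+\gamma^{4q}\,\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2 .
\]
\end{proposition}

\begin{proof}
For every $Z$ we have $\|\Xc-U_YZ\|_F^2=\|\Xc-U_YB\|_F^2+\|B-Z\|_F^2$. By the
Eckart--Young theorem, the truncated SVD $Z=U_BU_B^\rH B$ minimizes this among
matrices of rank at most $k$. For this choice $U_YZ=\Ur\Ur^\rH\Xc$, so the
minimum is $\ep(\Vr)$ by \eqref{eq:complex}. Compare with $Z=BV_1V_1^\rH$ and
evaluate the Frobenius norm in the basis $v_1,\dots,v_n$. With
$\Pi:=U_YU_Y^\rH$, this yields
\begin{equation}\label{eq:columns}
\ep(\Vr)\leq\|\Xc-\Pi\Xc V_1V_1^\rH\|_F^2
=\tau^2+\sum_{i\leq k}\|(I-\Pi)\sigma_iu_i\|_2^2 .
\end{equation}
Let $i\leq k$ with $\sigma_i>0$. Since $\Omega_1\Omega_1^\dagger=I$, we have
$\Omega\Omega_1^\dagger e_i=v_i+V_2\Omega_2\Omega_1^\dagger e_i$, and therefore
\begin{equation}\label{eq:witness}
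\sigma_i^{-2q}\,Y\Omega_1^\dagger e_i=\sigma_iu_i+h_i,\qquad
h_i:=\Xc V_2(\Sigma_2/\sigma_i)^{2q}\,\Omega_2\Omega_1^\dagger e_i .
\end{equation}
As $(I-\Pi)Y=0$, it follows that
$\|(I-\Pi)\sigma_iu_i\|_2\leq\|h_i\|_2
\leq\gamma^{2q}\|\Sigma_2\Omega_2\Omega_1^\dagger e_i\|_2$. Insert this into
\eqref{eq:columns}, where the terms with $\sigma_i=0$ vanish.
\end{proof}

Quasi-optimality is now immediate.

\begin{theorem}\label{thm:main}
Let $\Xs\in\R^{2N\times n}$ and $2\leq k\leq\min(N,n)$, let $l$ satisfy
\eqref{eq:size}, and let $q\geq0$ be an integer. With probability at least
$1-2/k$, the output of Algorithm~\ref{alg} satisfies
\[
\|\Xs-\Vr\Vr^\rT\Xs\|_F^2
\leq\Bigl(1+\frac{6n}{l}\,\gamma^{4q}\Bigr)\sum_{j>k}\sigma_j^2
\leq\Bigl(1+\frac{6n}{l}\Bigr)\,\ep(\Vc).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:srft} to $V_1$. With probability at least $1-2/k$,
the matrix $\Omega_1$ has full row rank and $\|\Omega_1^\dagger\|_2^2\leq6$. On
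this event,
\[
\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2
\leq\|\Sigma_2\|_F^2\,\|\Omega\|_2^2\,\|\Omega_1^\dagger\|_2^2
\leq\frac{6n}{l}\,\tau^2 ,
\]
and Proposition~\ref{prop:det} gives the claim.
\end{proof}

This contains \cite[Theorem~1]{Herkert24} in full. Condition \eqref{eq:oldsize}
implies \eqref{eq:size}, the factor $1+6n/l$ is smaller than the one in
\eqref{eq:oldbound}, and the failure probability is the same. For $k=1$ the
bound $2/k$ exceeds one and there is nothing to prove.

\section{Power Iterations and the Second Error Bound}\label{sec:power}

This section is not needed for Theorem~\ref{thm:main}. The first inequality of
\cite[Theorem~2]{Herkert24} is a complex version of a deterministic bound of Gu
\cite[Theorem~4.4]{Gu}. It can also be read off from \eqref{eq:witness}.

\begin{proposition}[Gu's bound]\label{prop:gu}
Let $\sigma_k>0$ and $k\leq p\leq l$. Define $V_i$, $\Omega_i$ and $\Sigma_2$ by
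splitting after index $p$ instead of $k$, and suppose that $\Omega_1$ has full
row rank. Then
\[
\ep(\Vr)\leq\tau^2+\frac{kb^2}{1+b^2/\sigma_1^2},\qquad
b:=\sigma_{p+1}\Bigl(\frac{\sigma_{p+1}}{\sigma_k}\Bigr)^{2q}
\|\Omega_2\|_2\|\Omega_1^\dagger\|_2 .
\]
\end{proposition}

\begin{proof}
Identity \eqref{eq:witness} holds for this splitting too, with $h_i\perp u_i$
and $\|h_i\|_2\leq b$ for $i\leq k$. The line spanned by $\sigma_iu_i+h_i$ lies
in $\range(\Pi)$, and its squared distance from $\sigma_iu_i$ is
$\|h_i\|_2^2/(1+\|h_i\|_2^2/\sigma_i^2)$. This expression is nondecreasing in
$\|h_i\|_2$ and in $\sigma_i$. Hence each of the $k$ summands in
\eqref{eq:columns} is at most $b^2/(1+b^2/\sigma_1^2)$.
\end{proof}

\begin{theorem}\label{thm:power}
Under the assumptions of Theorem~\ref{thm:main} and with $\sigma_k>0$, we have
with probability at least $1-2/k$
\[
\ep(\Vr)\leq\tau^2+\frac{k\beta^2}{1+\beta^2/\sigma_1^2}\leq\tau^2+k\beta^2,
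\qquad
\beta^2:=\frac{6n}{l}\,\sigma_{k+1}^2
\Bigl(\frac{\sigma_{k+1}}{\sigma_k}\Bigr)^{4q}.
\]
\end{theorem}

\begin{proof}
Take $p=k$ in Proposition~\ref{prop:gu}. On the event of
Proposition~\ref{prop:srft} we have $b\leq\beta$.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{Herkert24} these bounds appear with $\sigma_{l+1}$ in place
of $\sigma_{k+1}$. That corresponds to $p=l$, where $\Omega_1$ is square and
Proposition~\ref{prop:srft} does not apply. The following variant of the coupon
collector example \cite[Section~3.3]{Tropp11} shows that the version with
$\sigma_{l+1}$ is false.

Fix $k\geq3$ and $q=0$, and let $N=n=2l$ with $l$ so large that
\eqref{eq:oldsize} holds. Let $\Xc$ be diagonal, with the entry $2$ at $k$ of
the odd positions, $1$ at the other odd positions, and $\varepsilon$ at the even
positions, where $0<\varepsilon<(16kl)^{-1/2}$. Then $\sigma_{l+1}=\varepsilon$,
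so that version asserts
\[
\ep(\Vr)-\tau^2\leq12k\varepsilon^2<\frac{3}{4l}
\]
with probability at least $1/3$.

With probability $1-2^l/\binom{2l}{l}$, which tends to one as $l\to\infty$, the
set $T$ misses some pair $\{c,c+l\}$ with $c\leq l$. In that case
$y:=\Xc^{-1}DF(e_c+e_{c+l})$ satisfies $y^\rH Y=0$. Since $Y$ has full column
rank, also $y^\rH\Ur=0$. The vector $F(e_c+e_{c+l})$ vanishes at the even
positions and has constant modulus at the odd ones, so
$|y^\rH u_1|^2\geq\|y\|_2^2/(4l)$ when the $u_i$ are taken to be coordinate
vectors. The numbers $\theta_i:=\|\Ur^\rH u_i\|_2^2\in[0,1]$ sum to $k$, and
therefore
\[
\ep(\Vr)-\tau^2=4\sum_{i\leq k}(1-\theta_i)-\sum_{i>k}\sigma_i^2\theta_i
\geq3\sum_{i\leq k}(1-\theta_i)\geq3(1-\theta_1)\geq\frac{3}{4l}.
\]
For large $l$ this contradicts the assertion.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conc}

We proved that the rcSVD with an SRFT of size \eqref{eq:size} is quasi-optimal
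with factor $1+6n/l$ and failure probability at most $2/k$. In the probabilistic
part, non-commutativity is handled entirely by Lemma~\ref{lem:words}. Of the
Fourier matrix, this proof uses only that it is unitary with entries of modulus
$n^{-1/2}$, so it applies to every transform with these two properties. It would
be interesting to find an equally short analysis of the one-pass variant of the
rcSVD \cite{Herkert26}, which involves a second sketch.

\end{document}
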